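# Lifting Off-Policy Evaluation from Means to Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating a policy's outcome distribution from logged data have been obtained one causal model and one metric at a time. We show that the optimal rates can be deduced from the theory of the mean, in every model that is closed under post-processing of outcomes. Any estimator of a policy's mean, used as a black box, yields an estimator of its kernel mean embedding whose worst-case error is larger by at most a factor $\sqrt{\pi/2}\approx1.2533$. This holds for every kernel bounded by one and every sample size. The constant is sharp, and a constant-factor guarantee is possible only for metrics dominated by a maximum mean discrepancy. For independent records and an arbitrary integral probability metric, we determine the minimax exponent. It is the smaller of the off-policy exponent for a mean and the on-policy exponent for the distribution. Semiparametric efficiency also lifts and yields a kernel policy test. Sampling in total variation does not lift.

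## 1 Introduction

A policy is usually judged before it is deployed, from records collected under some other policy. Off-policy evaluation (OPE) provides the tools for doing so when the criterion is an average outcome. Its theory covers doubly robust estimation [2], nuisance functions too rough for first-order corrections [3], hidden confounders observed through proxies [4], and many other settings. A clinician concerned with rare harms, or a designer whose outcomes are images or text, needs the whole outcome distribution.

Distributional OPE was first developed for cumulative distribution functions (CDFs) [5, 6]. Kernel embeddings extend it to structured outcomes [7, 8], with doubly robust tests [9] and an efficiency theory for Hilbert-valued parameters [10]. Zenati, Bozkurt and Gretton [1] introduced the counterfactual policy mean embedding (CPME). They obtained a rate of up to $n^{-1/4}$ for a plug-in estimator and up to $n^{-1/2}$ for a doubly robust one, under exchangeability, strong positivity and a source condition. Later work treats conditional embeddings [11, 12], generative models [13, 14] and particle samplers [15].

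Each of these works fixes a causal model and a metric, and then carries out the statistical analysis in infinite dimensions. This leaves a basic question open: how much harder is the distribution than the mean? For estimators that reweight outcomes, one can substitute a feature map for the outcome. That recipe does not extend to medians, thresholding, model selection or fitted networks, which are nonlinear in the outcomes. Reductions to a scalar problem have served to prove lower bounds [16]. We need the opposite direction.

Our tools have the following origins. The kernel results use the Gaussian proof of the little Grothendieck inequality, its extremal example on the sphere, and Pietsch's separation argument [17, 18]. Related ideas appear in random features [19], in vector mean estimation from statistical queries [20], and in factorization bounds for local privacy [21]. For general metrics, the closest work is by Bartl and Mendelson [22], who chain a scalar mean estimator. They observe samples from the target law and are given a distance comparable to its $L^2$ distance. Neither is available off-policy. We also borrow the truncation of chains from Ossiander [23].

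Our contributions are as follows. i) We lift any scalar estimator to the CPME, losing at most a factor $1.2533\ldots$, with no assumption on the dependence between records. ii) We prove that this factor is optimal and characterize the metrics that admit such a factor. iii) For independent records, we determine the minimax exponent for every closed model and every integral probability metric with a bounded test class. For the Wasserstein distance we obtain the exact order outside one critical case. iv) We show that scalar efficiency implies Hilbert-valued efficiency, and derive a test. v) We prove that no such reduction exists for sampling in total variation. The estimation bounds hold uniformly over a class of policies.

Section 2 sets up the framework. Sections 3 and 4 treat kernel embeddings and general metrics. Section 5 turns to testing and sampling, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendix.

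## 2 Models for distributional off-policy evaluation

We first describe causal models in a way that does not depend on an identification strategy.

### 2.1 Setting

All spaces are standard Borel, and $\Pi$ is a countable set of target policies. The data are $(Z,Y_1,\dots,Y_n)$. The outcomes $Y_i$ lie in a space $\mathcal Y$, and $Z$ collects everything else that was logged, such as contexts, actions and proxies.

An *instance* is a pair $(P,\nu)$, where $P$ is the law of the data and $\nu=(\nu(\pi))_{\pi\in\Pi}$ lists the counterfactual outcome distributions. We do not require that $P$ determine $\nu$. A *model* $\mathcal M$ assigns a nonempty set $\mathcal M(\mathcal Y)$ of instances to each outcome space. In an *i.i.d. model*, $P$ is the law of one record $(Z_i,Y_i)$, and we observe $n$ independent records for any $n$.

### 2.2 Closure under post-processing

**Assumption 1 (Closure).** Let $T$ be any Markov kernel from $\mathcal Y$ to $\mathcal Y'$. Applying $T$ independently to each outcome, and replacing each $\nu(\pi)$ by $\nu(\pi)T$, maps $\mathcal M(\mathcal Y)$ into $\mathcal M(\mathcal Y')$.

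In words, the causal assumptions remain true when the outcome is recoded or corrupted by noise. This holds for consistency, exchangeability, exclusion restrictions, and any condition on $Z$ alone, including overlap and smoothness of propensities.

It also holds for the requirement that the regression of $f(Y)$ on covariates lie in a class $\mathcal G$ whenever $|f|\le1$. If $\mathcal G$ is convex and symmetric and contains the constant $1$, then for binary outcomes this is the usual assumption on the outcome regression. Conditions that use the geometry of $\mathcal Y$, such as smoothness of a density in $y$, are not closed.

### 2.3 Metrics and minimax risks

Let $\mathcal F$ be a countable class of measurable functions $\mathcal Y\to[-1,1]$. Write $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma f|$. Define

$$
R_{\mathcal F}(n)=\inf_{\hat\nu}\ \sup_{(P,\nu)\in\mathcal M(\mathcal Y)}\Big(\mathbb E\sup_{\pi\in\Pi}\|\hat\nu(\pi)-\nu(\pi)\|_{\mathcal F}^2\Big)^{1/2}.
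$$

Here $\hat\nu(\pi)$ may be any real function on $\mathcal F$. Replacing it by a nearly closest probability measure at most doubles the error, up to an arbitrarily small term. Three risks of this form play a special role.

- $R(n)$ is the risk of ordinary OPE, where $\mathcal Y=\{-1,1\}$ and the targets are the means.
- $U_{\mathcal F}(n)$ is the on-policy risk, where an arbitrary law on $\mathcal Y$ is estimated from $n$ independent draws.
- $R_k(n)$ is the risk of estimating the CPME $\chi(\pi)=\int\phi\,d\nu(\pi)$ by an element of $\mathcal H$, in the norm of $\mathcal H$. Here $k$ is a measurable kernel with $k(y,y)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi$.

We write $\|\sigma\|_k=\|\int\phi\,d\sigma\|_{\mathcal H}$ for the maximum mean discrepancy (MMD).

**Proposition 2 (Two lower bounds).** Under Assumption 1,

$$
R_{\mathcal F}(n)\ge\max\{\Delta_{\mathcal F}R(n),\,U_{\mathcal F}(n)\},\qquad \Delta_{\mathcal F}=\tfrac12\sup_{f,y,y'}|f(y)-f(y')|.
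$$

Our upper bounds use a *scalar estimator* $\hat\theta$, which maps data with binary outcomes to estimates in $[-1,1]$ of the policy means. Its *error* $\rho$ is its worst-case risk, as in the definition of $R(n)$.

For $f:\mathcal Y\to[-1,1]$, we run $\hat\theta$ on independent signs with means $f(Y_i)$ and average over those signs. Call the result $\hat\theta(\pi;f)$. Assumption 1 and Jensen's inequality give

$$
\mathbb E\sup_\pi|\hat\theta(\pi;f)-\nu(\pi)f|^2\le\rho^2\qquad\text{for each fixed }f. \tag{1}
$$

The map $f\mapsto\hat\theta(\pi;f)$ may be nonlinear, and its errors at different $f$ may be arbitrarily dependent.

## 3 A lifted estimator of the embedding

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $\mathcal H$. Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, independent of the data, and write $\mathbb E_\xi$ for expectation over them.

Set $g(h)=\sum_{j\ge1}\xi_j\langle h,e_j\rangle$, with value zero where the series diverges. Then $g(y):=g(\phi(y))$ is a Gaussian process with covariance $k$. It defines a random binary recoding of the outcome,

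$$
b(y)=\operatorname{sign}\Big(g(y)+\sqrt{1-k(y,y)}\,\xi_0\Big),\qquad \operatorname{sign}(0)=1.
$$

Put $c_\star=1/\mathbb E|\xi_0|=1.2533\ldots$. The *lifted estimator* is

$$
\hat\chi(\pi)(y)=c_\star\,\mathbb E_\xi\big[\hat\theta(\pi;b)\,g(y)\big]. \tag{2}
$$

Evaluating (2) at a point involves a Gaussian vector of dimension $n+2$. A Monte Carlo average over $M$ calls to $\hat\theta$ has standard deviation at most $c_\star/\sqrt M$.

**Theorem 3 (The embedding costs a constant factor).** For every dataset and every $\pi$, the function $\hat\chi(\pi)$ belongs to $\mathcal H$ and

$$
\|\hat\chi(\pi)-\chi(\pi)\|_{\mathcal H}^2\le c_\star^2\,\mathbb E_\xi|\hat\theta(\pi;b)-\nu(\pi)b|^2. \tag{3}
$$

Under Assumption 1, its worst-case risk is at most $c_\star\rho$. Consequently, for every $n$,

$$
\tfrac12\sup_{y,y'}\|\phi(y)-\phi(y')\|_{\mathcal H}\;R(n)\ \le\ R_k(n)\ \le\ c_\star R(n).
$$

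For a Gaussian kernel on $\mathbb R^D$, the ratio $R_k(n)/R(n)$ therefore lies between $0.70$ and $1.26$, whatever the model, dimension and bandwidth. The construction does not refer to the model. If $\hat\theta$ adapts to several closed models, so does $\hat\chi$.

We next ask whether the constant, or the choice of metric, can be improved. For finite $\mathcal Y$, let $\gamma(\mathcal F)$ be the infimum of those $c$ for which some kernel with $k(y,y)\le1$ satisfies $\|\sigma\|_{\mathcal F}\le c\|\sigma\|_k$ for all signed measures $\sigma$ of total mass zero.

**Theorem 4 (Optimality of the constant and of the metric).**

i) For every $\epsilon>0$ there are an i.i.d. model satisfying Assumption 1 and a kernel such that $\liminf_n R_k(n)/R(n)\ge c_\star-\epsilon$.

ii) For every class $\mathcal F$ on a finite space,

$$
\gamma(\mathcal F)\ \le\ \sup_{\mathcal M,\,n}\frac{R_{\mathcal F}(n)}{R(n)}\ \le\ c_\star\gamma(\mathcal F).
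$$

The supremum is over all models satisfying Assumption 1, including those with dependent records.

A metric on an infinite space can thus have a bounded ratio only if its restrictions to finite sets are uniformly dominated by MMDs. The uniform distance between CDFs fails this test. On $N$ points it has $\gamma(\mathcal F)\ge c\log N$, by the lower bound on the factorization norm of the triangular matrix of ones [25]. This gives a statistical reason to prefer embeddings to CDFs even for real outcomes. Both theorems are proved in Appendix B.

## 4 A chaining-based estimator for general metrics

We now assume independent records and allow any class $\mathcal F$. The natural plan is to estimate increments between successively finer nets of $\mathcal F$. In general a net can be built only on observed outcomes, while its error is measured under $\nu(\pi)$. We have assumed no overlap between these laws. The scalar estimator itself supplies the missing comparison.

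**Lemma 5 (Estimability implies overlap).** Consider an i.i.d. model satisfying Assumption 1. If a scalar estimator using $m$ records has error $\rho(m)$, then every instance and every measurable $S\subset\mathcal Y$ satisfy

$$
\sup_\pi\nu(\pi)(S)\le\sqrt2\,\rho(m)\,\{1+2mP(Y\in S)\}.
$$

For $m=0$ we use the estimator zero and set $\rho(0)=1$.

Fix $n\ge2$. Let $H(\eta)$ be one plus the logarithm of the largest $\eta$-covering number of $\mathcal F$ in the maximum norm on $n$ points, with centers in $\mathcal F$. Set

$$
N=\lfloor n/2\rfloor,\quad J=\lceil\log_2n\rceil,\quad \eta_j=2^{-j},\quad L_j=\lceil4H(\eta_j)\rceil,\quad m_j=\lfloor N/L_j\rfloor.
$$

**Algorithm 1 (Chained lifting).** The inputs are the data, the class $\mathcal F$, and scalar estimators $\hat\theta_m$ for each sample size $m$.

1. For $j=1,\dots,J$, choose a smallest $\eta_j$-net of $\mathcal F$ in the maximum norm on $Y_1,\dots,Y_N$. Let $f_j$ be a net point closest to $f$, and set $f_0=0$.
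2. Let $h_j^f$ be $f_j-f_{j-1}$ clipped to $[-15\eta_j,15\eta_j]$.
3. For each $j$, form $L_j$ disjoint blocks of $m_j$ records from the remaining data.
4. Let $M_j(\pi;f)$ be a median over these blocks of $\hat\theta_{m_j}\big(\pi;h_j^f/(15\eta_j)\big)$.
5. Return $\hat\nu(\pi)f=\sum_{j=1}^J15\eta_jM_j(\pi;f)$.

**Theorem 6 (Risk of the chained estimator).** In an i.i.d. model satisfying Assumption 1, suppose that $\hat\theta_m$ has error $\rho(m)$. For a universal constant $C$, every instance satisfies

$$
\Big(\mathbb E\sup_\pi\|\hat\nu(\pi)-\nu(\pi)\|_{\mathcal F}^2\Big)^{1/2}\le C\Big(\frac1n+\sum_{j=1}^J2^{-j}\rho(m_j)\Big).
$$

Coarse features of the distribution use a few large blocks, and fine features use many small ones. When the risks follow power laws, the sum is dominated by one of its ends. Those ends correspond to the two lower bounds of Proposition 2.

For a positive sequence $a$, define its exponent by $\operatorname{e}(a)=\liminf_n\log(1/a(n))/\log n$.

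**Theorem 7 (Minimax rate of distributional OPE).** Consider any i.i.d. model satisfying Assumption 1 and any class $\mathcal F$ containing a nonconstant function. Then

$$
\operatorname{e}(R_{\mathcal F})=\min\{\operatorname{e}(R),\ \operatorname{e}(U_{\mathcal F})\}. \tag{4}
$$

More precisely:

i) If $R(n)=O(n^{-r})$ and $U_{\mathcal F}(n)=O(n^{-s})$ with $r,s>0$, then $R_{\mathcal F}(n)=O(n^{-\min(r,s)}\log^2n)$.

ii) If $R(n)\asymp n^{-r}$ with $r>0$ and $rD\ne1$, the minimax risk in the 1-Wasserstein distance on $[0,1]^D$ is of exact order $n^{-\min(r,1/D)}$.

At the level of exponents, the difficulty of being off-policy and the difficulty of estimating a distribution do not compound. Only the larger one matters. The proofs are in Appendix C.

Uniformity over $\Pi$ also gives a guarantee for policy choice. Suppose that a criterion is Lipschitz in $\|\cdot\|_{\mathcal F}$, and maximize it over the estimated distributions. The regret is at most twice its Lipschitz constant times the uniform estimation error, simultaneously for all such criteria.

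## 5 Testing and sampling with lifted estimators

We now consider the two uses of the CPME developed in [1].

### 5.1 Testing

Scalar limit theorems usually control a remainder in probability, for one outcome at a time. To use them without moment or uniformity conditions, we replace (2) by a bounded criterion.

Here records are i.i.d., $\nu$ is a function of $P$, and $\hat\theta_n$ accepts real outcomes. Write $\hat\theta_n(\pi;g)$ for its value on the outcomes $g(Y_i)$. Let $\tilde\chi(\pi)$ minimize, to within $1/n$,

$$
d_n(h)=\mathbb E_\xi\min\big\{1,\sqrt n\,|\hat\theta_n(\pi;g)-g(h)|\big\},\qquad h\in\mathcal H.
$$

Fix a collection of differentiable paths through $P$ whose scores form a linear space. Write $P_n$ for the empirical measure of the records. Assumption 1 is not needed in this subsection.

**Theorem 8 (Efficiency lifts).** Fix $\pi$. Suppose that, for almost every $g$, the scalar parameter $\nu(\pi)g$ is pathwise differentiable at $P$ with efficient influence function $\psi_g$, and that

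$$
\hat\theta_n(\pi;g)=\nu(\pi)g+P_n\psi_g+o_P(n^{-1/2}).
$$

Then $\chi(\pi)$ is pathwise differentiable, it has an efficient influence function $\psi^\pi\in L^2(P;\mathcal H)$, and

$$
\|\tilde\chi(\pi)-\chi(\pi)-P_n\psi^\pi\|_{\mathcal H}=o_P(n^{-1/2}).
$$

Suppose that the scalar estimator is a weighted sum with weights $w_i$ determined by $Z$. Then $d_n$ vanishes at $\sum_iw_i\phi(Y_i)$, so the conclusion applies to that estimator itself. The doubly robust estimator of [1] has this form. Whenever its scalar version satisfies the hypothesis without cross-fitting, no further Hilbert-valued equicontinuity condition is required.

To test $H_0:\nu(\pi)=\nu(\pi')$, fix $B\ge2$ and form $B+1$ disjoint folds of size $\lfloor n/(B+1)\rfloor$. Let $D_l=\tilde\chi(\pi)-\tilde\chi(\pi')$ be computed on fold $l=0,\dots,B$. Let $T$ be the one-sample Student statistic of

$$
\langle D_0,D_1\rangle,\ \dots,\ \langle D_0,D_B\rangle.
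$$

This combines the cross statistics of [27, 9, 1] with the batching of [28]. It needs no formula for the influence function.

**Corollary 9 (A black-box kernel policy test).** Suppose that the hypotheses of Theorem 8 hold for $\pi$ and $\pi'$. Under $H_0$, if $\psi^\pi\ne\psi^{\pi'}$ in $L^2(P;\mathcal H)$, then $T$ converges in distribution to Student's $t_{B-1}$. If $\chi(\pi)\ne\chi(\pi')$, then $T\to\infty$ in probability.

### 5.2 Sampling

Sampling with an MMD guarantee follows from Theorem 3. Project $\hat\chi(\pi)$ onto the closed convex hull of $\phi(\mathcal Y)$, and draw $m$ independent points from a law whose embedding approximates the projection. The root-mean-square MMD error is at most $c_\star\rho+m^{-1/2}$, up to an arbitrarily small term.

One might hope for a sampler that is accurate for all test functions, since each of them is estimable separately. This is impossible.

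**Proposition 10 (Sampling does not lift).** There is an i.i.d. model satisfying Assumption 1, with one policy and $R(n)\le\sqrt{6/n}$, that has the following property on a countable outcome space. For every $n$ and every randomized procedure returning a single outcome $\tilde Y$,

$$
\sup_{(P,\nu)}\operatorname{TV}\big(\operatorname{Law}(\tilde Y),\nu\big)\ge\tfrac13.
$$

Taking $\tilde Y\sim\hat\nu$ shows that every probability-valued estimator has $\sup_{(P,\nu)}\sup_S\mathbb E|\hat\nu(S)-\nu(S)|\ge1/3$ in this model. Hence no single estimated distribution can inherit (1) for all $f$. This explains why our estimators take the metric as an input.

## 6 Examples

Both examples use a single target policy and a known scalar argument.

**Kernel outcome model with unknown logging.** Consider the unconfounded contextual bandit of [1]. Suppose that $\mathbb E[(\pi/\pi_0)^2]\le V$, where $\pi_0$ is the logging policy. Suppose also that, for $|f|\le1$, the regression of $f(Y)$ on $(A,X)$ has norm at most $\Lambda$ in an RKHS with $\|\phi_{AX}\|\le1$. Following [31], choose weights minimizing

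$$
\Lambda^2\Big\|\sum_iw_i\phi_{AX}(A_i,X_i)-\frac1n\sum_i\int\phi_{AX}(a,X_i)\,\pi(da\mid X_i)\Big\|^2+\sum_iw_i^2 .
$$

This objective bounds the conditional mean squared error of $\sum_iw_iY_i$ for the policy mean at the observed contexts. At the true importance weights divided by $n$, its expectation is at most $(\Lambda^2+1)V/n$. Hence $R(n)\asymp n^{-1/2}$. Without any propensity model, the MMD rate is $n^{-1/2}$, and the Wasserstein rate is $n^{-1/D}$ for $D\ge3$.

**Deterministic policies with continuous actions.** Let actions be logged uniformly on $[0,1]^d$, and let the target policy be deterministic. Suppose that the conditional outcome law is $\beta$-Hölder in the action, in total variation, with $\beta\le1$. Local averaging and the classical lower bound [32] give $R(n)\asymp n^{-r}$ with $r=\beta/(2\beta+d)$.

The influence-function approach does not apply here. Nevertheless, $n^{-r}$ is the minimax rate for every kernel with a nonconstant feature map. The Wasserstein rate is $n^{-\min(r,1/D)}$ when $rD\ne1$. Rates with two such regimes were derived directly for conditional distribution estimation in [34]. Theorem 7 shows that they occur in every closed model with a power-law scalar rate.

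## 7 Discussion

In models closed under post-processing, the scalar problem determines the risk of the CPME up to a constant factor. Together with the on-policy problem, it determines the minimax exponent for every integral probability metric with a bounded test class. A new scalar result under weaker positivity or exchangeability conditions therefore carries over to distributions, provided those conditions are closed.

Several questions remain. We have not determined which logarithms in Theorem 7(i) are necessary. In particular, we do not know whether root-$n$ estimability of means always implies root-$n$ estimability of the CDF in the uniform norm for i.i.d. records, since the lower bound in Theorem 4(ii) uses dependent records. Algorithm 1 enumerates nets and is not computationally efficient in general. Finally, under partial identification our theorems bound the distance to the true distribution. They do not estimate the sharp identified set.

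# Appendix

Appendix A fixes conventions and proves Proposition 2. Appendices B and C analyze the estimators of Sections 3 and 4. Appendices D and E treat testing and sampling.

## A Conventions and Lower Bounds

All estimation losses are convex, so randomization does not lower a minimax risk. Nets and nearest points are selected by a fixed enumeration of the countable class $\mathcal F$, which makes them measurable. We repeatedly use the inequality

$$
\tfrac12\|a-u\|^2+\tfrac12\|a-v\|^2\ge\tfrac14\|u-v\|^2, \tag{5}
$$

which holds for every seminorm.

**Proof of Proposition 2.** Fix $f,y,y'$ with $f(y)\ne f(y')$. Map a binary instance into $\mathcal Y$ by $1\mapsto y$ and $-1\mapsto y'$. If its mean is $\theta(\pi)$, the new target satisfies

$$
\nu(\pi)f=\tfrac12\{f(y)+f(y')\}+\tfrac12\{f(y)-f(y')\}\,\theta(\pi).
$$

Solving for $\theta(\pi)$ turns any distributional estimator into a scalar one. This gives the first bound.

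For the second, fix an instance and apply the constant kernel $T(y,\cdot)=Q$, where $Q$ is any law on $\mathcal Y$. The outcomes become independent draws from $Q$, and every target equals $Q$. The variable $Z$ is independent of these outcomes and its law does not depend on $Q$. It supplies only randomization, so the risk is at least $U_{\mathcal F}(n)$. ∎

## B Details and Analysis of the Lifted Estimator

### B.1 Proof of Theorem 3

The argument of the sign in $b(y)$ is standard normal and has covariance $e_j(y)$ with $\xi_j$, for $j\ge1$. Gaussian regression gives $\mathbb E_\xi[b(y)\xi_j]=e_j(y)/c_\star$. Integrating against $\nu(\pi)$ yields

$$
\langle\chi(\pi),e_j\rangle=c_\star\,\mathbb E_\xi[(\nu(\pi)b)\,\xi_j].
$$

The $\xi_j$ are orthonormal and $|\hat\theta|\le1$. By Bessel's inequality, $c_\star\sum_j\mathbb E_\xi[\hat\theta(\pi;b)\xi_j]e_j$ converges in $\mathcal H$. Its value at $y$ is (2). Applying Bessel's inequality again,

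$$
\|\hat\chi(\pi)-\chi(\pi)\|_{\mathcal H}^2
=c_\star^2\sum_{j\ge1}\Big(\mathbb E_\xi\big[\{\hat\theta(\pi;b)-\nu(\pi)b\}\xi_j\big]\Big)^2
\le c_\star^2\,\mathbb E_\xi|\hat\theta(\pi;b)-\nu(\pi)b|^2 .
$$

This is (3). Take the supremum over $\pi$, bound it by moving it inside $\mathbb E_\xi$, and average over the data. Since $b$ is independent of the data, Fubini's theorem and (1) bound the result by $c_\star^2\rho^2$.

The lower bound is Proposition 2 for a countable dense subset of the unit ball of $\mathcal H$. ∎

### B.2 Proof of Theorem 4(i)

We use a single policy and a shift in the context distribution. Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^d$, and fix $\tau\in(0,1)$.

A record is $(X,W,Y)$, where $X\sim\omega$ and $Y\mid X\sim Q(\cdot\mid X)$ for an arbitrary $Q$. Independently, $W=0$ with probability $1-\tau$. Otherwise $W$ is a context from the deployment population, with law $(1+\langle\beta,x\rangle)\,\omega(dx)$ for an unknown $|\beta|\le1$. The target is

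$$
\nu=\int Q(\cdot\mid x)(1+\langle\beta,x\rangle)\,\omega(dx).
$$

This model satisfies Assumption 1.

**Upper bound for the mean.** We have $\mathbb EW=\tau\beta/d$ and $\mathbb EWW^\top=\tau I/d$. Thus $\hat\beta=d\bar W/\tau$ is unbiased, with covariance at most $dI/(n\tau)$.

For binary outcomes, the target is $\mathbb EY+\langle\beta,v\rangle$ with $v=\mathbb E[YX]$. By rotation invariance, $|v|\le a_d:=\int|x_1|\,\omega(dx)$. Let $\hat v$ be the sample mean of $Y_iX_i$. The error of $\bar Y+\langle\hat\beta,\hat v\rangle$ is

$$
\{\bar Y-\mathbb EY+\langle\beta,\hat v-v\rangle\}+\langle\hat\beta-\beta,\hat v\rangle.
$$

The first term has mean square at most $4/n$. By independence, the second has mean square at most $d(a_d^2+1/n)/(n\tau)$. Hence

$$
\limsup_n\sqrt{n\tau}\,R(n)\le2\sqrt\tau+\sqrt d\,a_d.
$$

**Lower bound for the embedding.** Take $Y=X$ and $k(y,y')=\langle y,y'\rangle$, so that $\chi=\beta/d$. The resulting family in $\beta$ is differentiable in quadratic mean at zero, with score $W$ and information $\tau I/d$.

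The local asymptotic minimax theorem [26, Theorem 8.11] bounds the limiting rescaled squared risk below by the trace of the information bound. Therefore

$$
\liminf_n nR_k(n)^2\ge d^{-2}\operatorname{tr}(dI/\tau)=1/\tau.
$$

It follows that $\liminf_nR_k(n)/R(n)\ge(2\sqrt\tau+\sqrt d\,a_d)^{-1}$. Let $\tau\to0$ and $d\to\infty$, and use $\sqrt d\,a_d\to1/c_\star$. ∎

### B.3 Proof of Theorem 4(ii)

For the upper bound, take a kernel with $\|\sigma\|_{\mathcal F}\le c\|\sigma\|_k$ on measures of mass zero. Project $\hat\chi(\pi)$ onto the convex hull of $\phi(\mathcal Y)$. The projection is the embedding of a probability measure and is no farther from $\chi(\pi)$. Theorem 3 gives $R_{\mathcal F}(n)\le c\,c_\star R(n)$.

For the lower bound, fix $0<c<\gamma(\mathcal F)$.

**Step 1: Separation.** Let $\mathcal K$ be the compact convex set of positive semidefinite matrices indexed by $\mathcal Y$ with diagonal at most one. For each $K\in\mathcal K$, some $\sigma$ of mass zero satisfies $\|\sigma\|_{\mathcal F}^2>c^2\sigma^\top K\sigma$. By compactness, finitely many such measures $\sigma_1,\dots,\sigma_p$ suffice. The minimax theorem gives a probability vector $q$ such that

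$$
\sum_jq_j\|\sigma_j\|_{\mathcal F}^2>c^2\max_{K\in\mathcal K}\sum_jq_j\sigma_j^\top K\sigma_j\ge c^2v^2,
\qquad v^2:=\max_{|f|\le1}\sum_jq_j(\sigma_jf)^2. \tag{6}
$$

The last inequality takes $K=ff^\top$. The left side of (6) is positive, so $v>0$.

**Step 2: A model.** We use a random perturbation of the population, in the spirit of [29]. A random probability measure $Q$, taking finitely many values, is drawn once. Given $Q$, the outcomes are independent with law $Q$. The target is $\nu=\mathbb EQ$.

The model requires $\operatorname{Var}(Qf)\le\delta^2$ for all $|f|\le1$. It satisfies Assumption 1, and the sample mean shows that $R(n)^2\le\delta^2+1/n$.

**Step 3: A prior.** Fix an integer $L\ge2$, and let $\nu_0$ be uniform on $\mathcal Y$. For $M\in\{1,\dots,L\}^p$, set

$$
\nu_M=\nu_0+2t\sum_jM_j\sigma_j,\qquad Q=\nu_M+\varepsilon t\sigma_I,
$$

where $I\sim q$ and $\varepsilon$ is an independent uniform sign. For small $t>0$, these are all probability measures. Each $M$ defines an instance of the model with $\delta=tv$.

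Give $M$ the uniform prior, and reveal $I$, $(M_j)_{j\ne I}$ and $2M_I+\varepsilon$. These variables determine $Q$, so the outcomes carry no further information.

With probability $1-1/L$, independently of $I$, the value $2M_I+\varepsilon$ has two equally likely preimages. The target is then equally likely to be $Q-t\sigma_I$ or $Q+t\sigma_I$. By (5) and (6),

$$
R_{\mathcal F}(n)^2\ge(1-1/L)\,t^2\sum_jq_j\|\sigma_j\|_{\mathcal F}^2\ge(1-1/L)\,c^2\delta^2.
$$

Divide by $\delta^2+1/n$. Let $n\to\infty$, then $L\to\infty$, and then $c\uparrow\gamma(\mathcal F)$. ∎

## C Details and Analysis of the Chaining-Based Estimator

### C.1 Proof of Lemma 5

The case $m=0$ is trivial. Otherwise put $\lambda=\{1+2mP(Y\in S)\}^{-1}$, and post-process the same $m$ records in two ways.

In the first, each outcome becomes $1$ with probability $\lambda\mathbf 1_S(Y_i)$ and $-1$ otherwise. The target mean is $2\lambda\nu(\pi)(S)-1$. In the second, every outcome becomes $-1$, and the target mean is $-1$. Both instances belong to the model.

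The two datasets coincide with probability at least $1-m\lambda P(Y\in S)\ge1/2$. On this event the estimates coincide, so the two absolute errors sum to at least $2\lambda\nu(\pi)(S)$. Taking $L^2$ norms gives $\sqrt2\,\lambda\nu(\pi)(S)\le2\rho(m)$. ∎

### C.2 Proof of Theorem 6

Write $H_j=H(\eta_j)$ and $S_j^f=\{y:|f(y)-f_j(y)|>5\eta_j\}$.

**Step 1: Truncating the chain.** We claim that, everywhere on $\mathcal Y$,

$$
\Big|f-\sum_{j=1}^Jh_j^f\Big|\le5\eta_J+40\sum_{j=1}^J\eta_j\mathbf 1_{S_j^f}. \tag{7}
$$

Note that $|f-f_0|\le5\eta_0$. If $y$ lies outside $S_1^f,\dots,S_i^f$, then $|f_l(y)-f_{l-1}(y)|\le15\eta_l$ for all $l\le i$. Those increments are not clipped, and they sum to $f_i(y)$. This proves (7) when $y$ belongs to none of the sets.

Otherwise let $j$ be the first index with $y\in S_j^f$. The left side of (7) is at most

$$
|f(y)-f_{j-1}(y)|+\sum_{i\ge j}15\eta_i\le10\eta_j+30\eta_j.
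$$

**Step 2: The exceptional sets under the logged law.** Let $V_j$ be the supremum of $P(|f(Y)-f'(Y)|>5\eta_j)$ over pairs $f,f'\in\mathcal F$ that are within $\eta_j$ on $Y_1,\dots,Y_N$. We show by the usual double-sample argument that

$$
\Pr(NV_j>u)\le2e^{2H_j}2^{-u/2},\qquad u\ge8. \tag{8}
$$

On the event $NV_j>u$, fix a witnessing pair and draw $N$ independent ghost outcomes. By Chebyshev's inequality, with probability at least $1/2$ the pair differs by more than $5\eta_j$ on at least $u/2$ ghost points.

Condition on the $N$ unordered pairs of real and ghost points. Fix an $\eta_j$-net on these $2N\le n$ points, of size at most $e^{H_j}$. Replacing $f,f'$ by net points gives two functions that differ by at most $3\eta_j$ on every real point, and by more than $3\eta_j$ on at least $u/2$ ghost points.

For a fixed pair of net points, mark the sample points where they differ by more than $3\eta_j$. There must be at least $u/2$ marked points, and all must be ghosts. Under independent random swaps within the $N$ pairs, this has probability at most $2^{-u/2}$. A union bound proves (8).

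Integrating (8) gives $\mathbb E(NV_j)^2\le CH_j^2$. Since $m_j\le N/(4H_j)$, we obtain $\mathbb E(m_jV_j)^2\le C$.

**Step 3: The exceptional sets under the target laws.** Lemma 5 holds for every set, so it applies to the data-dependent sets $S_j^f$. Each has logged probability at most $V_j$. Therefore

$$
\sup_{\pi,f}\nu(\pi)(S_j^f)\le\sqrt2\,\rho(m_j)(1+2m_jV_j).
$$

By (7), Step 2 and Minkowski's inequality,

$$
\Big\|\sup_{\pi,f}\Big|\nu(\pi)f-\sum_j\nu(\pi)h_j^f\Big|\Big\|_{L^2}\le5\eta_J+C\sum_j\eta_j\rho(m_j). \tag{9}
$$

**Step 4: Estimating the increments.** Condition on the first $N$ records. At level $j$ there are at most $e^{2H_j}\le e^{L_j/2}$ distinct functions $h_j^f/(15\eta_j)$, and each is bounded by one. Fix one of them.

By (1), the probability that a given block errs by more than $u\rho(m_j)$ for some policy is at most $u^{-2}$. If the median has such an error for some policy, at least $L_j/2$ blocks do. The blocks are independent, so for $u\ge1$ this has probability at most $2^{L_j}u^{-L_j}$.

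Set

$$
E_j=\sup_{\pi,f}\big|M_j(\pi;f)-\nu(\pi)h_j^f/(15\eta_j)\big|.
$$

Since $L_j\ge4$, a union bound gives

$$
\Pr\{E_j>u\rho(m_j)\}\le(2\sqrt e/u)^{L_j}\le(4/u)^4,\qquad u\ge4.
$$

Thus $\mathbb EE_j^2\le32\rho(m_j)^2$. The estimated increments contribute at most $15\sqrt{32}\sum_j\eta_j\rho(m_j)$ in $L^2$. Adding (9) and using $\eta_J\le1/n$ completes the proof. ∎

### C.3 Proof of Theorem 7

The class $\mathcal F$ *$\eta$-shatters* $y_1,\dots,y_p$ if there are levels $a_i$ such that, for every sign vector $\varepsilon$, some $f\in\mathcal F$ satisfies $\varepsilon_i(f(y_i)-a_i)\ge\eta$ for all $i$. Let $\operatorname{fat}(\eta)$ be the supremum of such $p$. We use the following consequence of [24, Lemma 3.5]: for universal constants $c,C>0$,

$$
H(\eta)\le C\{1+\operatorname{fat}(c\eta)\}\log^2(en/\eta),\qquad0<\eta\le1. \tag{10}
$$

**Lemma 11 (On-policy risk controls shattering).** If $\operatorname{fat}(\eta)\ge4m$, then $U_{\mathcal F}(m)\ge\eta/2$.

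*Proof.* Arrange $4m$ shattered points in $2m$ pairs. Choose one point from each pair uniformly and independently, and let $Q$ be uniform on the chosen points.

A sample of size $m$ misses at least $m$ pairs. Let $Q'$ reverse the choice in every missed pair. The posterior law is invariant under this reversal.

Shattering provides $f^+,f^-\in\mathcal F$ such that, within the missed pairs, $f^+-f^-\ge2\eta$ at the points of $Q$ and $f^+-f^-\le-2\eta$ at those of $Q'$. Then $(Q-Q')(f^+-f^-)\ge2\eta$, so $\|Q-Q'\|_{\mathcal F}\ge\eta$. Apply (5). ∎

Take scalar estimators with $\rho(m)\le2R(m)$. This is possible because Proposition 2, applied to a Bernoulli mean, gives $R(m)\ge cm^{-1/2}$. The same bound forces $r\le1/2$.

If $R(m)=O(m^{-r})$, then $\rho(m_j)\le C\min\{1,(H_j/n)^r\}$, including when $m_j=0$. For any $\alpha\in(0,1]$, Theorem 6 now gives

$$
R_{\mathcal F}(n)\le C\Big(\frac1n+\alpha+\sum_{j\le J:\ \eta_j\ge\alpha}\eta_j(H_j/n)^r\Big). \tag{11}
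$$

**Part i).** Lemma 11 and $U_{\mathcal F}(m)=O(m^{-s})$ imply $\operatorname{fat}(\eta)\le C\eta^{-1/s}$. By (10), $H_j\le C\eta_j^{-1/s}\log^2n$.

Choose $\alpha=n^{-s}$. Each term of the sum in (11) is at most

$$
Cn^{-r}\eta_j^{1-r/s}\log^{2r}n\le Cn^{-\min(r,s)}\log^{2r}n.
$$

There are $O(\log n)$ terms, and $2r\le1$. This proves part i).

**Identity (4).** Proposition 2 gives $\operatorname{e}(R_{\mathcal F})\le\min\{\operatorname{e}(R),\operatorname{e}(U_{\mathcal F})\}$. If the right side is zero, equality follows from $R_{\mathcal F}\le1$. Otherwise apply part i) with $r\uparrow\operatorname{e}(R)$ and $s\uparrow\operatorname{e}(U_{\mathcal F})$.

**Part ii).** Equip the cube with the maximum norm. Let $\mathcal F$ be a countable uniformly dense subset of the 1-Lipschitz functions that vanish at the origin. Then $\|\cdot\|_{\mathcal F}$ is the 1-Wasserstein distance, and $H(\eta)\le C_D\eta^{-D}$ [33].

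Take $\alpha=n^{-1/D}$ in (11). The terms are bounded by $Cn^{-r}\eta_j^{1-rD}$, a geometric sequence whose ratio differs from one. Hence $R_{\mathcal F}(n)=O(n^{-\min(r,1/D)})$.

Conversely, a grid of spacing $4\eta$ is $\eta$-shattered. Lemma 11 gives $U_{\mathcal F}(n)\ge c_Dn^{-1/D}$, and Proposition 2 supplies the matching lower bound. ∎

## D Details and Analysis of the Test

### D.1 Proof of Theorem 8

We omit $\pi$ from the notation. For any probability measure $Q$ with embedding $\mu_Q$, we have $Qg=g(\mu_Q)$ almost surely. Indeed, both second moments and the cross moment equal $\|\mu_Q\|^2$.

**Step 1: Differentiability.** Take a path with score $s$ and a sequence $t_i\to0$. Put $u_i=(\chi_{t_i}-\chi)/t_i$. By hypothesis, $g(u_i)\to P[\psi_gs]$ almost surely.

Since $g(u_i)-g(u_l)$ is centered normal with variance $\|u_i-u_l\|^2$, the sequence $(u_i)$ is Cauchy in $\mathcal H$. Its limit $v(s)$ satisfies

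$$
g(v(s))=P[\psi_gs]\quad\text{almost surely}. \tag{12}
$$

In particular, the limit does not depend on the sequence.

**Step 2: The influence function.** The scores form a linear subspace of the separable space $L^2(P)$. Their closure therefore has an orthonormal basis $(s_l)$ consisting of scores. Write $v_l=v(s_l)$. By (12),

$$
\sum_lg(v_l)^2=\|\psi_g\|_{L^2(P)}^2<\infty\quad\text{almost surely}.
$$

Each partial sum $S$ of this series satisfies $\mathbb ES^2\le3(\mathbb ES)^2$. The Paley–Zygmund inequality gives $\Pr(S\ge\mathbb ES/2)\ge1/12$. Almost sure finiteness thus forces $\sum_l\|v_l\|^2<\infty$.

Define $\psi=\sum_ls_lv_l\in L^2(P;\mathcal H)$. It has mean zero, and its coordinates lie in the closed tangent space. Expanding $s$ in (12) gives $v(s)=P[\psi s]$. Hence $\psi$ is the efficient influence function.

Moreover, $g(\psi(\cdot))=\psi_g$ in $L^2(P)$ for almost every $g$, because both equal $\sum_lg(v_l)s_l$.

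**Step 3: Asymptotic linearity.** The criterion $d_n$ is Lipschitz in $h$, so an approximate minimizer can be selected measurably from a countable dense set.

Put $h_n=\chi+P_n\psi$. Then $g(h_n)=\nu g+P_n\psi_g$ almost surely, jointly in $g$ and the data. For almost every $g$, the integrand in $d_n(h_n)$ tends to zero in probability. It is bounded by one, so Fubini's theorem and dominated convergence give $\mathbb Ed_n(h_n)\to0$.

By the triangle inequality,

$$
\mathbb E_\xi\min\big\{1,\sqrt n\,\|\tilde\chi-h_n\|\,|\xi_0|\big\}\le d_n(\tilde\chi)+d_n(h_n)\le2d_n(h_n)+1/n.
$$

The function $u\mapsto\mathbb E\min\{1,u|\xi_0|\}$ is increasing and positive for $u>0$. Therefore $\sqrt n\|\tilde\chi-h_n\|\to0$ in probability. ∎

### D.2 Proof of Corollary 9

Let $n'$ be the fold size and $\Sigma$ the covariance operator of $\psi^\pi-\psi^{\pi'}$. Under $H_0$, Theorem 8 and the central limit theorem in $\mathcal H$ show that the $\sqrt{n'}D_l$ converge jointly to independent centered Gaussian elements $G_l$ with covariance $\Sigma$.

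Given $G_0$, the variables $\langle G_0,G_l\rangle$, $l\ge1$, are independent and centered normal with variance $\langle G_0,\Sigma G_0\rangle$. This variance is almost surely positive because $\Sigma\ne0$. Their Student statistic has law $t_{B-1}$. Scale invariance and the continuous mapping theorem give the first claim.

If $\chi(\pi)\ne\chi(\pi')$, every $\langle D_0,D_l\rangle$ converges in probability to $\|\chi(\pi)-\chi(\pi')\|^2>0$. Their sample standard deviation tends to zero, so $T\to\infty$, with a positive number divided by zero read as $+\infty$. ∎

## E Details and Analysis of the Sampling Barrier

**Proof of Proposition 10.** There are three logs, at least two of which are valid, as in the majority rule for instruments [30]. Formally, $Z_i$ is uniform on $\{1,2,3\}$ and $Y_i\mid Z_i=z\sim Q_z$. At least two of $Q_1,Q_2,Q_3$ equal $\nu$. This model satisfies Assumption 1.

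For binary outcomes, $3n^{-1}\sum_i\mathbf 1\{Z_i=z\}Y_i$ is unbiased for the mean of $Q_z$ and has variance at most $3/n$. The median of the three estimates lies between two valid ones. Its mean squared error is therefore at most $6/n$.

Now take $\mathcal Y=\mathbb N\times\{-1,1\}$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_L$ and an independent uniform $I\in\{1,2,3\}$. Let $\nu$ be uniform on $\{(l,\varepsilon_l):l\le L\}$. Let $Q_I$ be uniform on $\{(l,-\varepsilon_l):l\le L\}$, and let the other two laws equal $\nu$.

With probability at least $1-n^2/L$, the observed first coordinates are distinct. On this event the observed signs are independent and uniform whatever the value of $I$. The posterior law of $I$ is therefore uniform.

Given such data, consider any possible output $(l,\varsigma)$. Its posterior probability of lying outside the support of $\nu$ is:

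- $1$ if $l>L$;
- $1/2$ if $l\le L$ was not observed;
- $1/3$ if $l$ was observed with sign $\varsigma$;
- $2/3$ if $l$ was observed with sign $-\varsigma$.

Averaging over the prior, some instance has $\Pr(\tilde Y\notin\operatorname{supp}\nu)\ge(1-n^2/L)/3$. This probability is a lower bound on the total variation distance. Let $L\to\infty$. ∎
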